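# Sharp Cross-Validation Remainders for Libraries of Linear Spatial Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The fixed design oracle inequality of Davies and van der Laan bounds the cost of choosing among $K$ spatial predictors by $V$-fold cross-validation by a remainder of order $V\log K/n$. We determine how far this can be improved for linear predictors, such as kriging and splines with fixed tuning parameters. For squared error loss, equal folds, and independent bounded or Gaussian errors, the worst case remainder has exact order $\min\{K\sqrt V,\ V\log K/\log V,\ n\}/n$. The lower bound is attained by kriging predictors on every design. The upper bound needs no condition on the weights. For leave-one-out cross-validation, the worst case remainder therefore vanishes if and only if $K=o(\sqrt n)$. This worst case already occurs when the range of a Gaussian covariance without nugget is tuned on a Chebyshev transect. In that example, any range grid with many more than $n^{1/4}$ equally spaced values makes the convex Super Learner fail with probability bounded away from zero.

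**Keywords:** cross-validation, kriging, lower bound, oracle inequality, Super Learner

## 1 Introduction

Spatial predictors are routinely chosen or combined by cross-validation. Davies and van der Laan [1] justified this practice for fixed sampling designs by extending the oracle inequalities of van der Laan and Dudoit [2] and van der Vaart et al. [3]. With $K$ candidates, $n$ sites and $V$ folds, their remainder has order $V\log K/n$. Their main text displays the random design inequality with the smaller remainder $\log K/n$, and goes on to let the validation fraction $1/V$ tend to zero. The factor $V$ matters. It makes the fixed design bound uninformative for leave-one-out cross-validation, which is customary in geostatistics and is used in [1] at the smallest simulated sample size.

Many spatial predictors are linear in the observations, and earlier work gives reason to hope that linearity removes this factor. For example, Li [4] and Andrews [5] proved that leave-one-out selection among linear estimators is asymptotically optimal, and Hansen and Racine [6] did so for model averaging. These results are asymptotic and restrict the smoother matrices. Bellec [7] obtained the remainder $\log K/n$ for aggregating affine estimators, and Peng [8] recently found the optimal rates for their convex combinations. Both use criteria of Mallows type, which involve the error variance, and both bound operator norms. A separate line of work concerns the accuracy of a cross-validated risk estimate from i.i.d. data. Nachum et al. [9] showed that a mean squared error of order $\sqrt V/n$ is unavoidable in the worst case for empirical risk minimizers, and Du et al. [10] found how far the error can exceed the naive standard error. None of these results gives the remainder of the cross-validation selector over unrestricted linear predictors.

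In this paper, we find that remainder up to constants, for all $n$, $V$ and $K$, under squared error loss with equal folds and independent bounded or Gaussian errors. Linearity saves a factor $\log V$ for large libraries, and no more. For small libraries the remainder is $K\sqrt V/n$, which is linear in the library size. We show that the factor $V$ does disappear when the absolute sums of the prediction weights are bounded. We then exhibit a standard kriging family that attains the leave-one-out worst case. The proofs are in the appendices.

## 2 Problem formulation

Fix distinct sites $s_1,\dots,s_n$ and a surface $Y$. As in [1], a random field is treated by conditioning on its realization. We observe $Y_i^\star=Y(s_i)+\epsilon_i$, where the errors are independent with mean zero. They need not be identically distributed.

The indices are partitioned into nonempty folds $B_1,\dots,B_V$, with $V\ge2$. The partition is either fixed or drawn independently of the errors. Let $\hat Y_{k,i}$ be the prediction at $s_i$ made by learner $k\in\{1,\dots,K\}$ when trained without the fold $B(i)$ containing $i$. We call the learner *additive* if

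$$\hat Y_{k,i}=b_{k,i}+\sum_{j\notin B(i)}\phi_{k,ij}(Y_j^\star),$$

and *linear* if in addition $\phi_{k,ij}(y)=a_{k,ij}\,y$. The constants and functions may depend in any way on the sites, covariates and partition. We assume that the predictions are square integrable.

Kriging, Gaussian process regression, thin-plate splines and nearest neighbor regression are linear once their tuning parameters are fixed. Disjunctive kriging [11] with a fixed model is additive. Both classes are closed under convex combinations, so $k$ may also index a grid of Super Learner weights.

Our upper bounds assume one of the following:

**(B)** $|\epsilon_i|\le\sigma$ for all $i$, and the learners are additive.

**(G)** Each $\epsilon_i$ is Gaussian with variance at most $\sigma^2$, and the learners are linear.

## 3 The cross-validation selector

Let $g_k=(\hat Y_{k,i}-Y(s_i))_{i\le n}$, and write $\|\cdot\|$ for the Euclidean norm. The cross-validated risk and the risk dissimilarity of learner $k$ are

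$$\hat\Theta(k)=\frac1n\|\epsilon-g_k\|^2,\qquad d_n(k)=\frac1n\|g_k\|^2 .$$

The cross-validation selector $k_n$ minimizes $\hat\Theta$, and the oracle selector $\tilde k_n$ minimizes $d_n$. Ties may be broken in any way. For equal folds these are the quantities of [1, Appendix A] under squared error loss. It is shown there that, for uniformly bounded losses and every $\delta>0$,

$$\mathbb E\,d_n(k_n)\le(1+2\delta)\,\mathbb E\,d_n(\tilde k_n)+C_\delta\,\frac{V(1+\log K)}{n},\tag{1}$$

where $C_\delta$ also depends on the bounds on the loss.

### 3.1 Main theoretical results

For $K\ge2$, define

$$\rho(n,V,K)=\min\Big\{K\sqrt V,\ \frac{V\log K}{\log V},\ n\Big\}.$$

**Theorem 1 (lower bound).** *Let $Y\equiv0$, and let the errors be i.i.d. uniform signs or i.i.d. standard normal. Fix any sites and any distribution of partitions into $V$ folds of equal size. For all integers $K\ge2$ and $2\le W\le V$, there is a library of $K$ simple kriging predictors such that*

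$$d_n(\tilde k_n)=0,\qquad \mathbb E\,d_n(k_n)\ge c\,\frac{\rho(n,W,K)}n,$$

*where $c>0$ is an absolute constant. Their means and covariances do not depend on the realized partition, and their weights satisfy $\sum_j|a_{k,ij}|\le W-1$. For sign errors, the conclusion also holds after all predictions are truncated to $[-1,1]$.*

Take $W=V$. The truncated library satisfies assumptions A1 and A2 of [1] with $M_1^*=3$ and $M_2=4$. Hence the remainder in (1) cannot be replaced by $C_\delta\log K/n$ with a constant free of $V$, even for truncated kriging. For untruncated linear learners, the next result shows that Theorem 1 is sharp.

**Theorem 2 (matching upper bound).** *Under (B) or (G), for every surface, design and partition and every $K\ge2$,*

$$\sqrt{\mathbb E\,d_n(k_n)}\le\sqrt{\mathbb E\,d_n(\tilde k_n)}+\sigma\sqrt{\frac{128\,\rho(n,V,K)}n}.$$

*In particular, for every $\delta>0$,*

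$$\mathbb E\,d_n(k_n)\le(1+2\delta)\,\mathbb E\,d_n(\tilde k_n)+\Big(128+\frac{64}\delta\Big)\frac{\sigma^2\rho(n,V,K)}n .$$

No bound on the surface, the weights or the predictions is needed. Bounding the weights gives a further improvement.

**Theorem 3 (bounded weights).** *Under (B) or (G), suppose that the learners are linear and $\sum_j|a_{k,ij}|\le\Lambda$ for all $k$ and $i$. Then, for every $V$,*

$$\sqrt{\mathbb E\,d_n(k_n)}\le\sqrt{\mathbb E\,d_n(\tilde k_n)}+(8+4\sqrt\Lambda)\,\sigma\sqrt{\frac{\log K}n}.$$

This assumption does not bound the operator norm, because one site may influence arbitrarily many predictions. Thiessen polygons, nearest neighbor regression and inverse distance weighting have $\Lambda=1$ on every design. Suppose that $1\le\Lambda<V$, $K\ge\Lambda$ and $\Lambda\log K\le n$. Then Theorem 1 with $W=\lfloor\Lambda\rfloor+1$ shows that the remainder $\Lambda\log K/n$ is sharp up to a factor of order $\log(1+\Lambda)$.

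### 3.2 Asymptotic implications

For leave-one-out cross-validation, $\rho(n,n,K)/n$ has order $\min\{1,K/\sqrt n\}$. A choice between two kriging predictors can thus cost $n^{-1/2}$, and a choice among $\sqrt n$ of them can cost a constant.

Now suppose that $K$ grows at most polynomially in $n$, as in [1]. The remainder in Theorem 2 then tends to zero as soon as the fold size $n/V$ tends to infinity, however slowly. By comparison, (1) needs folds much larger than $\log K$. If the fold size stays bounded, the worst case remainder tends to zero exactly when $K=o(\sqrt n)$.

## 4 Cross-validation and linear prediction

Some restriction on the learners is necessary in Theorem 2. Take sign errors, $Y\equiv0$ and $V=n$. Let the library consist of the zero predictor and the two predictors $\pm\prod_{j\ne i}Y_j^\star$. One of the latter reproduces every held-out observation, so $d_n(k_n)=1$ although $d_n(\tilde k_n)=0$. Parity examples of this kind are well known; see [10, 12].

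The linear analogue uses a sum. A learner that correctly guesses the total of a group of $V$ observations, one from each fold, can recover each of them from the others. The same identity underlies the bias of leave-one-out evaluation discussed by Austin et al. [13]. A correct guess lowers the residual sum of squares by about $V$, and has probability of order $V^{-1/2}$. With $K$ guesses, the expected reduction has order $K\sqrt V$ until $K$ reaches $\sqrt V$. Larger libraries can cover the totals of about $\log K/\log V$ groups at once. This accounts for the form of $\rho$.

The upper bound must rule out every other linear strategy. We condition on the event that a given learner is selected, and use the chain rule for relative entropy to limit how well the errors can then be predicted *in sequence*. This first step follows Impagliazzo et al. [14]; see also Russo and Zou [15]. The main work is to compare sequential prediction with cross-validation. Roughly, if a fold can be predicted linearly from all the others, a fraction of order $1/j$ of the explained variation survives when $j$ random folds are withheld. Summing over $j$ produces $\log V$.

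The resulting inequalities, Lemmas 2 and 3, hold for arbitrary events. For events defined by linear equations, they are related to the anti-concentration bounds of Erdős [16], Halász [17] and Ferber et al. [18].

## 5 Example: tuning a Gaussian covariance on a transect

The covariances in Theorem 1 are built for the purpose. The leave-one-out worst case also arises when one tunes the range of a Gaussian covariance, a procedure that is standard in radial basis function interpolation [19].

Place $n=N+1$ sites on a line at $s_i=\cos(\pi i/N)$, $i=0,\dots,N$. Let $Y\equiv0$, let the errors be i.i.d. standard normal, and take $V=n$. The library consists of the sample mean and $K$ simple kriging predictors with mean zero, no nugget, and covariances

$$\exp\{-\theta_k(s-s')^2\},\qquad \theta_k=1+k/K,\quad k=1,\dots,K.$$

Because of the sample mean, $\mathbb E\,d_n(\tilde k_n)\le1/(n-1)$. The convex Super Learner minimizes $\hat\Theta$ over all convex combinations of the library.

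**Theorem 4.** *In this example there are absolute constants $c>0$ and $n_0$ with the following properties.*

*(a) For all $n\ge n_0$ and $K\ge1$,*
$$\mathbb P\{d_n(k_n)\ge1/4\}\ge c\min\{1,K/\sqrt n\}.$$

*(b) If $K/n^{1/4}\to\infty$, then for every $\eta>0$ the convex Super Learner satisfies*
$$\liminf_{n\to\infty}\ \mathbb P\{\hat\Theta\le\eta\ \text{ and }\ d_n\ge1-\eta\}\ge c.$$

Part (a) matches Theorem 2. In part (b), cross-validation reports almost perfect prediction of pure noise.

The reason is that each inverse covariance matrix has nearly rank one. All $n$ residuals are then close to multiples of one random function of $\theta$, and that function may cross zero. Our calculation uses the connection between Gaussian kernels and polynomial interpolation [20], and a Chebyshev basis as in [21]. Range estimation for deterministic, noise-free responses is studied in [22, 23].

## 6 Conclusion/discussion

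For linear learners with bounded or Gaussian errors, the factor $V\log K$ in the fixed design oracle inequality can be lowered to $\rho(n,V,K)$ and no further. Polynomial growth of the library is therefore not enough to protect leave-one-out selection. Growing folds or bounded absolute weight sums are enough, and both can be checked before any responses are seen.

As in [1], our results concern predictions at held-out design sites. They do not address the refitted predictor at new locations. The lower bounds apply to cross-validation, not to every possible aggregation rule. The upper bounds do not cover learners made nonadditive by truncation or by internal estimation of covariance parameters. Theorem 4 is a statement about exact arithmetic with very ill-conditioned matrices, and does not cover kriging with a nugget. We have also left open the logarithmic gap in $\Lambda$ noted after Theorem 3.

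## APPENDIX A. Lower Bound for Kriging Libraries

Throughout the appendices, $c$ and $C$ denote positive absolute constants, and

$$Z(g)=\|\epsilon\|^2-\|\epsilon-g\|^2=2\langle\epsilon,g\rangle-\|g\|^2 .$$

The selector $k_n$ maximizes $Z(g_k)$.

**Proof of Theorem 1.** Take $m$ disjoint groups of $W$ sites, where $1\le m\le n/W$ is chosen below. For $z\in\mathbb R^m$, consider Gaussian white noise on the sites, conditioned to have total $z_l$ on group $l$ for each $l$. On group $l$ this field has mean $z_l/W$ and covariance $I-\mathbf 1\mathbf 1^\top/W$. Let $g_z$ be the cross-validated predictions of simple kriging under this model.

Outside the groups the prediction is zero. Suppose that a fold contains $j\ge1$ sites of group $l$. By exchangeability, each of them is predicted by $z_l$ minus the training total of the group, divided by $j$. The absolute weights sum to $(W-j)/j\le W-1$.

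Let $T_l$ be the sum of the errors in group $l$, and $\tau$ the sum of the errors at these $j$ sites. Their common prediction is $(z_l-T_l+\tau)/j$, so they contribute $\{\tau^2-(T_l-z_l)^2\}/j$ to $Z(g_z)$. Call a grouped site *isolated* if no other site of its group shares its fold. Let $U$ be the sum of $\epsilon_i^2$ over isolated sites, and $U^*$ the sum over all grouped sites. Each group meets at most $W$ folds, so

$$Z(g_z)\ge U-W\|T-z\|^2.\tag{2}$$

For the moment, choose the groups uniformly at random. Given the partition, a grouped site is isolated with probability

$$\prod_{l=1}^{W-1}\Big(1-\frac{n/V-1}{n-l}\Big)\ge(1-1/V)^{V-1}\ge e^{-1}.$$

Thus $\mathbb EU\ge mW/e$. Also $\mathbb EU^2\le\mathbb E(U^*)^2\le3(mW)^2$. The Paley–Zygmund inequality gives $\mathbb P(U\ge mW/6)\ge1/(12e^2)>1/90$. Since $\mathbb EU^*=\mathbb E\|T\|^2=mW$, Markov's inequality shows that

$$E=\{U\ge mW/6,\ \ U^*\le400mW,\ \ \|T\|^2\le400mW\}$$

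has probability at least $1/200$. Fix a deterministic choice of groups for which this remains true.

The ball of radius $20\sqrt{mW}$ in $\mathbb R^m$ has a $\sqrt m/4$-net with at most $(161\sqrt W)^m$ points. Let $z(T)$ be a net point nearest to $T$. On $E$, inequality (2) gives $Z(g_{z(T)})\ge mW/10$.

Form the library from the zero predictor, which is kriging under white noise, and the learners for the $K-1$ most probable values of $z(T)$ given $E$. Repeat learners if there are fewer values. Then $d_n(\tilde k_n)=0$. With probability at least

$$\frac1{200}\min\Big\{1,\frac{K-1}{(161\sqrt W)^m}\Big\},$$

the event $E$ occurs and $z(T)$ is in the library. All library predictions vanish outside the groups, so in that case

$$mW/10\le Z(g_{k_n})\le2\sqrt{U^*}\,\|g_{k_n}\|\le40\sqrt{mW}\,\|g_{k_n}\|.$$

Hence $\|g_{k_n}\|^2\ge c\,mW$ on that event.

If $K-1<161\sqrt W$, take $m=1$ to obtain $\mathbb E\|g_{k_n}\|^2\ge cK\sqrt W$. Otherwise take

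$$m=\min\Big\{\Big\lfloor\frac nW\Big\rfloor,\ \Big\lfloor\frac{\log(K-1)}{\log(161\sqrt W)}\Big\rfloor\Big\}$$

to obtain $\mathbb E\|g_{k_n}\|^2\ge c\min\{n,W\log K/\log W\}$. Both bounds are at least $c\rho(n,W,K)$.

For sign errors, truncation to $[-1,1]$ cannot decrease $Z$ and preserves zero predictions. The same proof therefore applies. ■

## APPENDIX B. Oracle Inequalities for Additive Learners

**Finite sample result.** *Under (B) or (G),*

$$\mathbb E\max_kZ(g_k)\le32\sigma^2\rho(n,V,K).\tag{3}$$

*Under the assumptions of Theorem 3,*

$$\mathbb E\max_kZ(g_k)\le(16+8\Lambda)\sigma^2\log K.\tag{4}$$

We first prove four lemmas about uniform signs. We then deduce (3) and (4), and finally Theorems 2 and 3.

**Definitions.** Let $r$ be uniform on $\{-1,1\}^n$. Fix an event of probability $q>0$, let $Q$ be the conditional law of $r$ given this event, and put $\kappa=2\log(1/q)$. Write $(\cdot,\cdot)_Q$ and $\|\cdot\|_Q$ for the inner product and norm of $L^2(Q)$. Each $r_i$ is a unit vector in this space.

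For a set $S$ of indices, let $P_S$ be the orthogonal projection onto the span of $1$ and $\{r_j:j\in S\}$. Define

$$\gamma(J\mid S)=\sum_{i\in J}\|P_Sr_i\|_Q^2,\qquad G=\sum_{v=1}^V\gamma(B_v\mid B_v^c).$$

Suppose that $g=Ar+b$, with $A_{ij}=0$ whenever $i$ and $j$ share a fold. Then $g_i$ lies in the range of $P_{B(i)^c}$, so completing the square gives

$$\mathbb E_Q\big[2\langle r,g\rangle-\|g\|^2\big]\le G.\tag{5}$$

**Lemma 1.** *For any ordering of the indices, the numbers $e_i=\|P_{\{1,\dots,i-1\}}r_i\|_Q^2$ satisfy $\sum_ie_i\le\kappa$.*

**Proof.** Let $m_i=\mathbb E_Q[r_i\mid r_1,\dots,r_{i-1}]$. Conditional expectation projects onto a larger space, so $e_i\le\mathbb E_Qm_i^2$. By Pinsker's inequality, a sign with mean $m$ has relative entropy at least $m^2/2$ with respect to a uniform sign. By the chain rule, the expected conditional relative entropies sum to $\log(1/q)$. ■

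Given an ordering, let $\zeta_i$ be the normalized residual $r_i-P_{\{1,\dots,i-1\}}r_i$. If this residual vanishes, enlarge the Hilbert space and let $\zeta_i$ be a unit vector in a new orthogonal direction. The $\zeta_i$ are orthonormal, and $\zeta_i$ is orthogonal to $1,r_1,\dots,r_{i-1}$. With $w_i=r_i-\zeta_i$,

$$(r_i,\zeta_i)_Q=\sqrt{1-e_i},\qquad\|w_i\|_Q^2=2-2\sqrt{1-e_i}\le2e_i.\tag{6}$$

**Lemma 2.** *With $H_V=\sum_{j=1}^V1/j$, we have $G\le16\kappa V/H_V$.*

**Proof.** Fix an ordering and write $e(J)=\sum_{i\in J}e_i$. Let $J$ be a union of folds and $B$ one of those folds. The difference $P_{B^c}-P_{J^c}$ is an orthogonal projection of rank at most $|J\setminus B|$. By orthonormality,

$$\sum_{i\in J}\|P_{B^c}\zeta_i\|_Q^2\le\sum_{i\in J}\|P_{J^c}\zeta_i\|_Q^2+|J\setminus B|.$$

For $i\in J\setminus B$, the unit vector $r_i$ lies in the range of $P_{B^c}$, so $\|P_{B^c}\zeta_i\|_Q^2\ge1-e_i$. Subtracting these terms and using (6) gives

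$$\sum_{i\in B}\|P_{B^c}\zeta_i\|_Q^2\le2\gamma(J\mid J^c)+4e(J)+e(J\setminus B).$$

A second use of (6) yields

$$\gamma(B\mid B^c)\le2\sum_{i\in B}\|P_{B^c}\zeta_i\|_Q^2+4e(B)\le4\gamma(J\mid J^c)+12e(J).\tag{7}$$

Keep the $e_i$ fixed. List the folds in uniformly random order as $B_{(1)},\dots,B_{(V)}$, and set $J_j=B_{(1)}\cup\dots\cup B_{(j)}$. Put $\gamma_j=\mathbb E\gamma(B_{(j)}\mid J_j^c)$. By symmetry, $\mathbb E\gamma(J_j\mid J_j^c)=j\gamma_j$ and $\mathbb Ee(J_j)\le j\kappa/V$. Lemma 1, applied with the folds in reverse order, gives $\sum_j\gamma_j\le\kappa$.

Averaging (7) with $B=B_{(j)}$ and $J=J_j$ gives

$$G/V\le4j\gamma_j+12j\kappa/V.$$

Divide by $j$ and sum over $j$. ■

**Lemma 3.** *We have $G\le32/q^2$.*

**Proof.** Put $\ell_i=\|P_{\{i\}^c}r_i\|_Q^2\in[0,1]$ and $G_0=\sum_i\ell_i$. Then $G\le G_0$, and we may assume $G_0>0$. Let $M$ be the Gram matrix of the $r_i$, and let $a=\|M-I\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. For a set $J$ of indices, put

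$$a_J=\|M_{JJ}-I\|_F,\qquad b_J=\gamma(J\mid J^c),\qquad\ell(J)=\sum_{i\in J}\ell_i.$$

We claim that

$$b_J\ge1-\frac1{1+\ell(J)}-a_J,\qquad b_J\ge\frac{\|M_{JJ^c}\|_F^2}{1+a}.\tag{8}$$

For the first inequality we may assume $s=a_J+b_J<1$. Write the Gram matrix of the residuals $r_i-P_{J^c}r_i$, $i\in J$, as $I-\Gamma$. Then $\Gamma$ is the sum of $I-M_{JJ}$, which has zero diagonal, and a positive semidefinite matrix of trace $b_J$. Thus $\operatorname{tr}\Gamma\le s$ and $\|\Gamma\|_F\le s$, so $I-\Gamma$ is invertible.

A diagonal entry of an inverse Gram matrix is the reciprocal squared distance from the corresponding vector to the span of the others. Here that entry equals $1/(1-\ell_i)\ge1+\ell_i$. Therefore

$$\ell(J)\le\operatorname{tr}\{(I-\Gamma)^{-1}-I\}=\sum_{l\ge1}\operatorname{tr}\Gamma^l\le\frac s{1-s},$$

which rearranges to the first inequality.

For the second, note that $\sum_j(h,r_j)_Q^2\le\|M\|_{\rm op}\|h\|_Q^2\le(1+a)\|h\|_Q^2$ for every $h$. Take $h=P_{J^c}r_i$, keep the terms with $j\in J^c$, and sum over $i\in J$. This proves (8).

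Now give the indices independent uniform labels in $[0,1]$, and let $J_t$ consist of those with label at most $t$. Apply Lemma 1 in decreasing order of the labels. Conditioning the $i$th term on the label of $i$ gives

$$\kappa\ge\int_0^1\sum_i\mathbb E\|P_{J_t^c\setminus\{i\}}r_i\|_Q^2\,dt=\int_0^1\mathbb Eb_{J_t}\,\frac{dt}t.\tag{9}$$

Since $M-I$ has zero diagonal, $\mathbb Ea_{J_t}\le ta$ and $\mathbb E\|M_{J_tJ_t^c}\|_F^2=t(1-t)a^2$. Also $z^{\ell_i}\le1-\ell_i(1-z)$ for $0<z\le1$, so

$$\mathbb E\frac1{1+\ell(J_t)}=\int_0^1\mathbb Ez^{\ell(J_t)}\,dz\le\int_0^1e^{-tG_0(1-z)}\,dz\le\frac1{tG_0}.$$

Hence (8) implies both

$$\mathbb Eb_{J_t}\ge1-\frac1{tG_0}-ta\qquad\text{and}\qquad\mathbb Eb_{J_t}\ge t(1-t)(a-1).$$

Let $t_0=1/(2+a)\le1/2$. The part of (9) over $[0,t_0]$ is at least $\log(G_0t_0)-2$. This is trivial if $G_0t_0\le1$, and otherwise follows by integrating the first bound over $[1/G_0,t_0]$. By the second bound, the part over $[1/2,1]$ is at least $(a-1)/8$. Consequently

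$$\log G_0\le\kappa+2+\log(2+a)-\frac{a-1}8\le\kappa+\log8+\frac{11}8,$$

because the middle expression is largest at $a=6$. Finally, $8e^{11/8}<32$ and $e^\kappa=q^{-2}$. ■

**Lemma 4.** *Let $g=Ar+b$, where $A$ has zero diagonal and absolute row sums at most $\Lambda$. Then*
$$\mathbb E_Q\big[2\langle r,g\rangle-\|g\|^2\big]\le(16+8\Lambda)\log(1/q).$$

**Proof.** Every principal submatrix of $A$ has a column with absolute sum at most $\Lambda$. Place the index of such a column last, delete it, and repeat. In the resulting order, $\sum_{i<j}|A_{ij}|\le\Lambda$ for all $j$. The strictly upper triangular part $A^+$ of $A$ therefore has absolute row and column sums at most $\Lambda$, so $\|A^+\|_{\rm op}\le\Lambda$.

Construct $\zeta$ and $w$ in this order. For $n$-tuples, write $\|g\|_Q^2=\sum_i\|g_i\|_Q^2$. The vector $g_i-(A^+\zeta)_i-(A^+w)_i$ lies in the span of $1,r_1,\dots,r_{i-1}$. Hence

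$$\big(\zeta_j,\ g_i-(A^+w)_i\big)_Q=A^+_{ij}\qquad(j\ge i).$$

Bessel's inequality gives $\|A^+\|_F\le\|g\|_Q+\Lambda\|w\|_Q$. The case $j=i$ gives

$$\sum_i(\zeta_i,g_i)_Q=\sum_j\Big(\sum_iA^+_{ij}\zeta_i,\ w_j\Big)_Q\le\|A^+\|_F\|w\|_Q.$$

Since $r=\zeta+w$, it follows that $\mathbb E_Q\langle r,g\rangle\le2\|g\|_Q\|w\|_Q+\Lambda\|w\|_Q^2$. The expectation in the lemma is thus at most $(4+2\Lambda)\|w\|_Q^2$. By (6) and Lemma 1, $\|w\|_Q^2\le4\log(1/q)$. ■

**Proof of the finite sample result.** Condition on the partition and rescale so that $\sigma=1$. The bound by $n$ in (3) follows from $Z(g)\le\|\epsilon\|^2$. The remaining bounds do not involve $n$.

*Sign errors.* Every function of one sign is affine, so $g_k=A_kr+b_k$. Let $q_k$ be the probability that $k$ is the first maximizer of $Z(g_k)$, and omit indices with $q_k=0$. Apply (5) and Lemmas 2 and 3 to each of these events:

$$\mathbb E\max_kZ(g_k)\le32\sum_k\min\Big\{\frac1{q_k},\ \frac V{H_V}\,q_k\log\frac1{q_k}\Big\}.$$

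Since $\sum_kq_k\log(1/q_k)\le\log K$, the sum is at most $V\log K/\log V$.

Each summand is also at most $\sqrt V$. If $q_k\ge V^{-1/2}$, use the first entry of the minimum. Otherwise use the second, together with

$$q_k\log(1/q_k)\le V^{-1/2}\big(e^{-1}+\tfrac12\log V\big)\le V^{-1/2}H_V.$$

This proves (3) for signs. Using Lemma 4 on the same events proves (4).

*Case (B).* Given $\epsilon$, draw independent signs $r_i$ with means $\epsilon_i$. Unconditionally, $r$ is uniform. By Jensen's inequality,

$$\mathbb E\max_kZ(g_k)\le\mathbb E\max_k\{2\langle r,g_k\rangle-\|g_k\|^2\}.$$

The pair $(\epsilon,r)$ can also be generated in another way. Draw $U_i^+$ and $U_i^-$ from the laws of $\epsilon_i$ given $r_i=1$ and $r_i=-1$, all independently of each other and of $r$. Then set $\epsilon_i=U_i^{r_i}$.

Given $U$, additivity makes each $g_k$ an affine function of $r$, with zero coefficients within folds. For a linear learner the coefficients are $a_{k,ij}(U_j^+-U_j^-)/2$, so absolute row sums do not increase. Apply the result for signs conditionally on $U$.

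*Case (G).* Let $\sigma_i\le1$ be the standard deviation of $\epsilon_i$. Replace $\epsilon_i$ by $\sigma_iL^{-1/2}\sum_{l=1}^Lr_{il}$, with independent uniform signs $r_{il}$. Assign $(i,l)$ to the fold of $i$, and set $g'_{k,il}=\sigma_iL^{-1/2}g_{k,i}$. Then $\langle r,g_k'\rangle=\langle\epsilon,g_k\rangle$ and $\|g_k'\|\le\|g_k\|$.

The vector $g_k'$ is affine in $r$ with coefficients $\sigma_ia_{k,ij}\sigma_j/L$. These vanish within folds, and absolute row sums again do not increase. The bounds for signs therefore hold for every $L$. The function $\max_kZ(g_k)$ is continuous in $\epsilon$ with at most quadratic growth, and fourth moments are bounded uniformly in $L$. Letting $L\to\infty$, the central limit theorem gives (3) and (4). ■

**Proof of Theorems 2 and 3.** Put $x^2=\mathbb E\|g_{k_n}\|^2$ and $y^2=\mathbb E\|g_{\tilde k_n}\|^2$. By the definition of $k_n$,

$$x^2-y^2\le2\,\mathbb E\langle\epsilon,g_{k_n}\rangle-2\,\mathbb E\langle\epsilon,g_{\tilde k_n}\rangle.\tag{10}$$

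For any real $\lambda$, the vectors $\lambda g_k$ have the same form as the $g_k$, with $\Lambda$ replaced by $|\lambda|\Lambda$. Apply (3) to them and optimize over $\lambda$. For every data-dependent index $\hat k$, this gives

$$|\mathbb E\langle\epsilon,g_{\hat k}\rangle|\le\sigma\sqrt{32\rho}\ \big(\mathbb E\|g_{\hat k}\|^2\big)^{1/2}.$$

Substituting in (10) gives $x\le y+2\sigma\sqrt{32\rho}$, the first claim of Theorem 2. The second follows from $(y+t)^2\le(1+2\delta)y^2+\{1+1/(2\delta)\}t^2$.

In the same way, (4) gives, with $s=\sigma\sqrt{\log K}$,

$$|\mathbb E\langle\epsilon,g_{\hat k}\rangle|\le4s\big(\mathbb E\|g_{\hat k}\|^2\big)^{1/2}+4\Lambda s^2.$$

Now (10) implies $(x-4s)^2\le(y+4s)^2+16\Lambda s^2$. Hence $x\le y+(8+4\sqrt\Lambda)s$, which is Theorem 3. ■

## APPENDIX C. Gaussian Covariance on a Chebyshev Transect

**Definitions.** Let $\omega_0=\omega_N=1/2$, and $\omega_i=1$ otherwise. For $\theta\in[1,2]$, put

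$$v_{\theta,i}=(-1)^i\omega_ie^{\theta s_i^2},\qquad u_{\theta,i}=1/v_{\theta,i},\qquad S(\theta)=\langle v_\theta,\epsilon\rangle.$$

Note that $1/2\le|v_{\theta,i}|\le e^2$. Let $g_\theta$ be the leave-one-out kriging predictions with parameter $\theta$.

**Lemma 5.** *For all sufficiently large $n$ and all $\theta\in[1,2]$,*
$$\epsilon-g_\theta=S(\theta)u_\theta+R_\theta\epsilon,$$
*where $R_\theta$ is a deterministic matrix with $\|R_\theta\|_F\le C$.*

**Proof.** Let $\Omega$ be the inverse covariance matrix. The leave-one-out residual at site $i$ is $(\Omega\epsilon)_i/\Omega_{ii}$ [24]. We have $\Omega=D\Xi^{-1}D$, where $D=\operatorname{diag}(e^{\theta s_i^2})$ and $\Xi_{ij}=e^{2\theta s_is_j}$. By the minimum norm property of kernel interpolation, $y^\top\Xi^{-1}y$ is the least value of

$$\|f\|_\theta^2=\sum_{l\ge0}\frac{f_l^2\,l!}{(2\theta)^l}$$

over power series $f(s)=\sum_lf_ls^l$ that interpolate $y$.

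Let $T_k$ be the $k$th Chebyshev polynomial and $t_k=(T_k(s_i))_i$, for $0\le k\le N$. By discrete cosine orthogonality, these vectors form a basis whose dual basis is $t_k^*=(2\omega_k/N)(\omega_iT_k(s_i))_i$. Thus

$$\Xi^{-1}=\sum_{k,l}m_{kl}\,t_k^*t_l^{*\top},\qquad m_{kl}=t_k^\top\Xi^{-1}t_l.$$

Put $\nu_k^2=(2/\theta)^kk!$. The coefficient of $s^{k-2j}$ in $T_k$ has absolute value at most $2^{k-2j}\binom{k-j}j$. Since $(k-j)!^2\le k!\,(k-2j)!$,

$$m_{kk}\le\|T_k\|_\theta^2\le\nu_k^2\sum_{j\ge0}\frac{(\theta/2)^{2j}}{j!^2}\le e\,\nu_k^2.$$

Hence $|m_{kl}|\le e\,\nu_k\nu_l$.

We next bound $m_{NN}$ from below. Any interpolant $f$ of $t_N$ satisfies $\sum_lf_l\mu_l=1$, where

$$\mu_l=\sum_it^*_{N,i}\,s_i^l=\frac1{2N}\sum_{i=0}^{2N-1}(-1)^i\cos^l(\pi i/N).$$

This is the probability that an $l$-step simple random walk ends at a point congruent to $N$ modulo $2N$. It vanishes unless $l=N+2j$ with $j\ge0$. In that case at least $N+j$ steps must agree, so $\mu_l\le2\binom lj2^{-N-j}$. By the Cauchy–Schwarz inequality,

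$$\frac1{m_{NN}}\le\sum_l\frac{\mu_l^2(2\theta)^l}{l!}\le\frac4{\nu_N^2}\sum_{j\ge0}\frac{\theta^{2j}}{j!^2}\cdot\frac{N!\,(N+2j)!}{(N+j)!^2}\le\frac C{\nu_N^2}.$$

The last step uses that the factorial ratio is at most $\binom{2j}j\le4^j$.

Because $\nu_{k-1}/\nu_k\le k^{-1/2}$, we have $\nu_{N-1}\le\nu_N/\sqrt N$ and $\sum_{k\le N-2}\nu_k\le C\nu_N/N$. Reflecting the transect preserves $\Xi$ and multiplies $t_k$ by $(-1)^k$, so $m_{N,N-1}=0$. Together these facts give

$$\sum_{(k,l)\ne(N,N)}|m_{kl}|\le C\,m_{NN}/N.$$

The entries of each $t_k^*$ are at most $2/N$ in absolute value, and $NDt_N^*=v_\theta$. Therefore, uniformly in $i$, $j$ and $\theta$,

$$N^2\Omega_{ij}/m_{NN}=v_{\theta,i}v_{\theta,j}+O(1/N).$$

It follows that $\Omega_{ij}/\Omega_{ii}=u_{\theta,i}v_{\theta,j}+O(1/N)$, which proves the lemma. ■

**Proof of Theorem 4.** Let $X(\theta)=S(\theta)/\sqrt n$. This Gaussian process and all its derivatives have variance at most $e^4$. The covariance matrix of $(X(\theta),X'(\theta))$ converges, uniformly in $\theta$, to the Gram matrix of $e^{\theta s^2}$ and $s^2e^{\theta s^2}$ under the arcsine law. These two functions are linearly independent. For large $n$, the eigenvalues of the covariance matrix therefore lie between two positive absolute constants.

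*(a)* For each $k$, the event

$$|S(\theta_k)|\le1/10,\qquad1\le X'(\theta_k)\le2\tag{11}$$

has probability at least $c/\sqrt n$. Condition on any values of $S(\theta_k)$ and $X'(\theta_k)$ satisfying (11). Then $\epsilon$ is a fixed vector of norm at most $C$ in a two-dimensional subspace, plus a standard Gaussian vector in the orthogonal complement.

By Markov's inequality and the law of large numbers, there is an absolute constant $M$ such that, for large $n$, the conditional probability of

$$\int_1^2X''(\theta)^2\,d\theta\le M,\qquad\|R_{\theta_k}\epsilon\|\le M,\qquad\|\epsilon\|\ge\tfrac34\sqrt n\tag{12}$$

is at least $1/2$. Let $F_k$ be the event that (11) and (12) both hold. Then $\mathbb P(F_k)\ge c/\sqrt n$.

On $F_k$, Lemma 5 gives $\|\epsilon-g_{\theta_k}\|\le\sqrt n/5+M\le\sqrt n/4$ for large $n$. The selected learner has a residual norm no larger than this. Thus $\|g_{k_n}\|\ge\sqrt n/2$, that is, $d_n(k_n)\ge1/4$.

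It remains to bound the overlap of these events. On $F_k$, the Cauchy–Schwarz inequality gives $X'\ge1/2$ at all points of $[1,2]$ within distance $1/(4M)$ of $\theta_k$. If $F_l$ also occurs for some $\theta_l$ within that distance, then (11) forces $|\theta_k-\theta_l|\le n^{-1/2}$. Hence at most $\lceil4M\rceil(1+K/\sqrt n)$ of the events occur together, and

$$\mathbb P\Big(\bigcup_kF_k\Big)\ge\frac{cK/\sqrt n}{\lceil4M\rceil(1+K/\sqrt n)}.$$

This proves (a).

*(b)* The correlation of $X(5/4)$ and $X(7/4)$ converges to a limit smaller than one. With probability bounded away from zero they have opposite signs, and then $S(\theta^*)=0$ for some $\theta^*\in[5/4,7/4]$.

Keep every $\lceil K/\sqrt n\rceil$th value of the parameter grid. This subgrid has at most $\sqrt n$ points and spacing $h\le1/K+n^{-1/2}=o(n^{-1/4})$. By Lemma 5, the maximum of $\|R_\theta\epsilon\|^2$ over the subgrid is $O_P(\sqrt n)$.

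For $j\le2$, we have

$$\sup_\theta|S^{(j)}(\theta)|\le|S^{(j)}(1)|+\int_1^2|S^{(j+1)}(\theta)|\,d\theta=O_P(\sqrt n).$$

The vector $u_\theta$ and its derivatives have norm at most $2\sqrt n$. The second derivative of the curve $\theta\mapsto S(\theta)u_\theta$ therefore has norm $O_P(n)$, uniformly in $\theta$.

When $\theta^*$ exists and $n$ is large, write $\theta^*=\alpha\theta'+(1-\alpha)\theta''$ with $\alpha\in[0,1]$ and adjacent subgrid points $\theta',\theta''$. The curve vanishes at $\theta^*$, so the error bound for linear interpolation gives

$$\|\epsilon-\alpha g_{\theta'}-(1-\alpha)g_{\theta''}\|=O_P(h^2n)+O_P(n^{1/4})=o_P(\sqrt n).$$

The convex Super Learner has a residual norm no larger than this. Since $\|\epsilon\|^2/n\to1$ in probability, it has $\hat\Theta=o_P(1)$ and $d_n=1+o_P(1)$ on the event that $\theta^*$ exists. ■
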